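# An averaging proof of strong convergence for a hybrid steepest descent method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Osilike, Ofoedu and Attah. It states that a hybrid steepest descent scheme in a Hilbert space converges strongly to a common solution, assumed to exist, of an equilibrium problem, a fixed point problem for a continuous pseudocontraction, an inverse strongly monotone equation and a smooth convex minimization problem. We bound the error of the iterates by an affine function of their weighted means, and locate the weak cluster points of these means by averaging four elementary inequalities. No asymptotic regularity, demiclosedness principle or comparison of resolvents is needed. The conditions on the steepest descent parameters are unchanged. The summability conditions on the other parameters are removed: it suffices that the resolvent parameters stay away from zero and that the gradient step-sizes, taken in $(0,2/L]$, have a positive limit.

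**MSC:** 47H05; 47H09; 47J25

**Keywords:** hybrid steepest descent method; equilibrium problem; pseudocontractive mapping; gradient projection; weighted means

## 1 Introduction

Throughout, $K$ is a nonempty closed convex set in a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. For a bifunction $G:K\times K\to\mathbb R$, we write
$$EP(G)=\{x\in K: G(x,y)\ge 0\ \ \forall y\in K\}$$
for the solution set of its equilibrium problem. A mapping $T:K\to K$, with fixed point set $\operatorname{Fix}(T)$, is *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$. Mappings $A$ and $B$ are called $\eta$-*strongly monotone* and $\gamma$-*inverse strongly monotone*, respectively, if on their domains
$$\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2,\qquad \langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2 .$$
The metric projection $P_Kx$ is the unique point of $K$ satisfying
$$\langle x-P_Kx,\,P_Kx-p\rangle\ge0,\quad\forall p\in K. \tag{1.1}$$

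Extending the iteration of Halpern [1] and Wittmann [2], Yamada [3] used the scheme $x_{n+1}=(I-\alpha_n\mu A)Sx_n$ to solve a variational inequality over the fixed points of a nonexpansive mapping $S$. Tian and Liu [4] combined it with an equilibrium step and a gradient projection step. Osilike, Ofoedu and Attah [5] then studied
$$x_{n+1}=(I-\alpha_n\mu A)(I-\varepsilon B)T_nT_{r_n}F_{r_n}x_n. \tag{1.2}$$
Here $F_r$ and $T_r$ are the resolvents of a bifunction and of a pseudocontraction, and $T_n$ is the nonexpansive part of $P_K(I-\lambda_n\nabla f)$, where $\nabla f$ is $\frac1L$-inverse strongly monotone. They proved strong convergence [5, Theorem 3.6] under hypotheses that include summable variation of $\{\alpha_n\}$, $\{\lambda_n\}$ and $\{r_n\}$. Their argument estimates the dependence of each operator on its parameter, deduces that $x_{n+1}-x_n\to0$, shows that a list of residuals vanish, and then treats the four problems separately.

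The shortest route to this theorem that we know from the literature goes through Aoyama and Kimura [6, Theorem 3.3], who reduce the hybrid steepest descent method to the Halpern theorem of Aoyama *et al.* [7]. On that route, one must still prove that the composed operators are nonexpansive, that their consecutive differences are summable uniformly on bounded sets, and that weak limits of their approximate fixed points solve all four problems. The asymptotic regularity argument also remains, inside the quoted theorem. For uniformly averaged operators, the technique of Maingé [8] avoids that argument and needs no condition on the variation of $\{\alpha_n\}$. However, [5] allows $\lambda_n\to2/L$, as in its own sample sequence, and then that condition cannot be omitted (Remark 3.8).

In this paper, we prove the whole theorem without comparing the operators of two different steps. The usual recursion for the distance to the solution $q$ gives
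$$\|x_n-q\|^2\le C\langle Aq,\,q-\bar x_n\rangle+o(1),$$
where $\bar x_n$ is a weighted mean of $x_1,\dots,x_n$. So only the weak cluster points of the *means* have to be located. This is easier than locating those of the iterates, because differences of consecutive terms of any bounded sequence vanish in the mean. Apart from basic Hilbert space facts, we quote only the existence and uniqueness of the resolvents, which is needed to state the scheme.

Averaging monotonicity inequalities so that distances telescope is an idea from nonlinear ergodic theory; see Baillon [9], Brézis and Browder [10] and Passty [11]. Shioji and Takahashi [12] applied Banach limits to Halpern's iteration, in combination with asymptotic regularity. Colao and Foglia [13] combine weighted block sums with Maingé's lemma for an anchored gradient method with vanishing steps. The individual one-step estimates below are standard. Our contribution is to average them with the weights generated by the error recursion itself, so that this one step replaces both asymptotic regularity and demiclosedness.

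## 2 Preliminaries

We work with bifunctions $G:K\times K\to\mathbb R$ having the following properties for all $x,y,z\in K$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([14, 15]) *Let $G$ satisfy* (A1)-(A4), *and let $r>0$ and $x\in H$. Exactly one point $z\in K$ satisfies*
$$G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in K. \tag{2.1}$$

The map $x\mapsto z$ is the *resolvent* of $G$ with parameter $r$. By (A2), inequality (2.1) implies
$$rG(p,z)\le\langle x-z,z-p\rangle,\quad\forall p\in K. \tag{2.2}$$

Next is the well-known bifunction form of Minty's lemma.

**Lemma 2.2** *Let $G$ satisfy* (A1)-(A4). *A point $x\in K$ belongs to $EP(G)$ if and only if $G(p,x)\le0$ for all $p\in K$.*

*Proof* Necessity follows from (A2). For sufficiency, let $y\in K$ and $p=ty+(1-t)x$ with $0<t<1$. Then
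$$0=G(p,p)\le tG(p,y)+(1-t)G(p,x)\le tG(p,y).$$
Divide by $t$ and apply (A3). □

Now fix $\{\beta_n\}\subset(0,1)$ such that
$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\sum|\beta_{n+1}-\beta_n|<\infty .$$
The *means* of a sequence $\{c_n\}$ in $\mathbb R$ or $H$ are defined by
$$\bar c_1=c_1,\qquad \bar c_{n+1}=(1-\beta_n)\bar c_n+\beta_nc_{n+1}. \tag{2.3}$$
Thus $\bar c_n$ is a convex combination of $c_1,\dots,c_n$, with weights that do not depend on the sequence. For $\beta_n=1/(n+1)$, it is the arithmetic mean.

We call a bounded sequence *negligible* if its means converge to $0$ in norm. Linear combinations of negligible sequences are negligible.

**Lemma 2.3**

(a) *If $\{c_n\}$ is bounded and $h_n\to0$, then $g_n=c_{n+1}-c_n+h_n$ is negligible.*

(b) *If $d_n\ge0$, $\{d_n^2\}$ is negligible and $\|c_n\|\le Md_n$ for all $n$, then $\{c_n\}$ is negligible.*

*Proof* (a) Put $e_n=\bar g_n-\beta_nc_{n+1}$. By (2.3),
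$$e_{n+1}=(1-\beta_n)e_n+\beta_n(h_{n+1}-\beta_nc_{n+1})+(\beta_n-\beta_{n+1})c_{n+2}.$$
As in the familiar lemma of Xu [16], induction on $n>m$ gives
$$\|e_n\|\le\|e_m\|\prod_{j=m}^{n-1}(1-\beta_j)+\sup_{j\ge m}\|h_{j+1}-\beta_jc_{j+1}\|+\sup_j\|c_j\|\sum_{j=m}^{n-1}|\beta_{j+1}-\beta_j| .$$
Letting $n\to\infty$ and then $m\to\infty$, we get $e_n\to0$. Hence $\bar g_n\to0$.

(b) By convexity of $\|\cdot\|^2$, the number $\|\bar c_n\|^2$ is at most $M^2$ times the $n$th mean of $\{d_n^2\}$. □

## 3 Main result

**Remark 3.1** The following hypotheses hold throughout this section.

- $F:K\times K\to\mathbb R$ satisfies (A1)-(A4), and $T:K\to K$ is a continuous pseudocontraction.
- $f:K\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $\frac1L$-inverse strongly monotone on $K$, where $L\ge0$. For $L=0$, this means that $\nabla f$ is constant. The set of minimizers of $f$ over $K$ is denoted by $\Theta$.
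- $A$ and $B$ map a set $D\supseteq K$ into $H$. The mapping $A$ is $k$-Lipschitz and $\eta$-strongly monotone, and $B$ is $\gamma$-inverse strongly monotone, with $k,\eta,\gamma>0$. Moreover, $0<\mu<2\eta/k^2$ and $0<\varepsilon<2\gamma$.
- $\Omega=EP(F)\cap\operatorname{Fix}(T)\cap\Theta\cap B^{-1}(0)$ is nonempty.

The parameters satisfy:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(ii) $\lambda_n>0$, $\lambda_nL\le2$, and $\{\lambda_n\}$ has a finite positive limit;

(iii) $\inf_n r_n>0$.

Introduce the functions
$$\begin{aligned}
G_1(p,x)&=F(p,x), & G_2(p,x)&=\langle p-Tp,x-p\rangle,\\
G_3(p,x)&=\langle\nabla f(p),x-p\rangle, & G_4(p,x)&=\langle Bp,x-p\rangle+\gamma\|Bp\|^2 ,
\end{aligned}$$
for $p,x\in K$; in $G_4$ we allow any $x\in H$. The first three satisfy (A1)-(A4), since $I-T$ and $\nabla f$ are monotone and continuous. Let $F_r$ and $T_r$ be the resolvents of $G_1$ and $G_2$. The inequality (2.1) for $G_2$ is a rearrangement of the one defining $T_r$ in [5]. Define $T_n:K\to H$ by
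$$P_K(I-\lambda_n\nabla f)=s_nI+(1-s_n)T_n,\qquad s_n=\frac{2-\lambda_nL}{4}\in\Big[0,\frac12\Big].$$
Starting from any $x_1\in H$, scheme (1.2) reads
$$z_n=F_{r_n}x_n,\quad w_n=T_{r_n}z_n,\quad u_n=T_nw_n,\quad v_n=u_n-\varepsilon Bu_n,\quad x_{n+1}=v_n-\alpha_n\mu Av_n. \tag{3.1}$$
The scheme is defined precisely when all $u_n$ and $v_n$ lie in $D$. We assume this; it is automatic for $D=H$. We also put
$$y_n=P_K\big(w_n-\lambda_n\nabla f(w_n)\big)=s_nw_n+(1-s_n)u_n .$$

Finally, fix $\tau\in(0,1)$ with $\tau\le\mu(\eta-\mu k^2/2)$, and form all means with $\beta_n=\tau\alpha_n$. As in [3], for $0<t\le1$ and $x,y\in D$,
$$\|(I-t\mu A)x-(I-t\mu A)y\|\le(1-t\tau)\|x-y\|. \tag{3.2}$$
To see this, expand the square and use $1-2t\mu\eta+t^2\mu^2k^2\le1-2t\tau\le(1-t\tau)^2$.

**Lemma 3.2** *Under the hypotheses of Remark* 3.1,
$$\Omega=\{x\in K: G_i(p,x)\le0\ \text{ for all }p\in K\text{ and }i=1,2,3,4\},$$
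*and exactly one $q\in\Omega$ satisfies*
$$\langle Aq,z-q\rangle\ge0,\quad\forall z\in\Omega. \tag{3.3}$$

*Proof* We have $EP(G_2)=\operatorname{Fix}(T)$, by testing $x$ against $y=Tx$, and $EP(G_3)=\Theta$, by the first-order optimality condition. So Lemma 2.2 handles $i=1,2,3$. If $Bx=0$, inverse strong monotonicity gives $G_4(p,x)\le0$. Conversely, $G_4(x,x)\le0$ forces $Bx=0$.

This description shows that $\Omega$ is closed and convex. By (1.1), the solutions of (3.3) are the fixed points of $P_\Omega(I-\mu A):\Omega\to\Omega$, which is a contraction by (3.2). □

**Lemma 3.3** *Under the hypotheses of Remark* 3.1, *for every $p\in K$ and $n\ge1$,*
$$r_nG_1(p,z_n)\le\langle x_n-z_n,z_n-p\rangle, \tag{3.4}$$
$$r_nG_2(p,w_n)\le\langle z_n-w_n,w_n-p\rangle, \tag{3.5}$$
$$\frac{2\lambda_n}{1-s_n}G_3(p,y_n)+s_n(1-2s_n)\|w_n-u_n\|^2\le\|w_n-p\|^2-\|u_n-p\|^2, \tag{3.6}$$
$$G_4(p,u_n)+\gamma\|Bu_n\|^2\le\langle Bu_n,u_n-p+2\gamma Bp\rangle. \tag{3.7}$$

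*Proof* Inequalities (3.4) and (3.5) are instances of (2.2). Inequality (3.7) is the expanded form of $\gamma\|Bu_n-Bp\|^2\le\langle Bu_n-Bp,u_n-p\rangle$.

For (3.6), omit the index $n$ and let $a=\nabla f(w)-\nabla f(p)$. If $L>0$, then
$$\langle a,y-p\rangle=\langle a,w-p\rangle-\langle a,w-y\rangle\ge\frac1L\|a\|^2-\|a\|\,\|w-y\|\ge-\frac L4\|w-y\|^2 .$$
The resulting bound also holds for $L=0$, since then $a=0$. By (1.1), $\lambda\langle\nabla f(w),y-p\rangle\le\langle w-y,y-p\rangle$. Combine these two estimates, and substitute
$$\frac{\lambda L}4=\frac12-s,\qquad w-y=(1-s)(w-u),\qquad y=u+s(w-u).$$
This gives
$$\begin{aligned}
\lambda G_3(p,y)&\le\langle w-y,y-p\rangle+\Big(\frac12-s\Big)\|w-y\|^2\\
&=\frac{1-s}{2}\Big[2\langle w-u,u-p\rangle+\|w-u\|^2-s(1-2s)\|w-u\|^2\Big].
\end{aligned}$$
The first two terms in the brackets add up to $\|w-p\|^2-\|u-p\|^2$. □

**Lemma 3.4** *Under the hypotheses of Remark* 3.1, *the sequence $\{x_n\}$ is bounded, and every weak cluster point of its means $\{\bar x_n\}$ lies in $\Omega$.*

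*Proof* Take $p=q$ in Lemma 3.3. Since $q\in\Omega$, the values $G_i(q,\cdot)$ that occur are nonnegative, and $Bq=0$. Hence
$$\begin{aligned}
\|z_n-q\|^2&\le\|x_n-q\|^2-\|x_n-z_n\|^2,\\
\|w_n-q\|^2&\le\|z_n-q\|^2-\|z_n-w_n\|^2,\\
\|u_n-q\|^2&\le\|w_n-q\|^2,\\
\|v_n-q\|^2&\le\|u_n-q\|^2-\varepsilon(2\gamma-\varepsilon)\|Bu_n\|^2 .
\end{aligned} \tag{3.8}$$
In particular, $\|v_n-q\|\le\|x_n-q\|$, so (3.2) gives
$$\|x_{n+1}-q+\alpha_n\mu Aq\|\le(1-\beta_n)\|x_n-q\|. \tag{3.9}$$
By induction, $\|x_n-q\|\le\max\{\|x_1-q\|,\mu\|Aq\|/\tau\}$. Therefore $x_n,z_n,w_n,u_n,y_n,v_n$ and $Av_n$ are all bounded, and $x_{n+1}-v_n\to0$.

Define $d_n\ge0$ by
$$d_n^2=\|x_n-q\|^2-\|v_n-q\|^2=\|x_n-q\|^2-\|x_{n+1}-q\|^2+o(1).$$
By Lemma 2.3(a), $\{d_n^2\}$ is negligible. Using both parts of that lemma, we obtain the following rule:

($*$) *Every sequence of the form $c_{n+1}-c_n+O(d_n)+o(1)$, with $\{c_n\}$ bounded, is negligible.*

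Adding the inequalities (3.8) shows that $x_n-z_n$, $z_n-w_n$ and $Bu_n$ are $O(d_n)$. Thus
$$z_n=x_n+O(d_n),\qquad w_n=x_n+O(d_n),\qquad u_n=x_{n+1}+O(d_n)+o(1). \tag{3.10}$$
Also, $y_n=sw_n+(1-s)u_n+o(1)$, where $s=\lim s_n$. By ($*$), each of $z_n,w_n,y_n,u_n$ differs from $x_n$ by a negligible sequence.

Now fix $p\in K$. The right-hand sides of (3.4), (3.5) and (3.7) are $O(d_n)$, and $1/r_n$ is bounded. By (3.10), the right-hand side of (3.6) equals
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2+O(d_n)+o(1).$$
On the left of (3.6), we may replace $2\lambda_n/(1-s_n)$ by its positive limit at the cost of $o(1)$, because $G_3(p,y_n)$ is bounded. Discard the nonnegative squared terms on the left of (3.6) and (3.7). By ($*$), all four inequalities then take the form
$$G_i(p,\xi_n)\le e_n,\qquad\{e_n\}\text{ negligible},$$
where $\xi_n=z_n,w_n,y_n,u_n$ for $i=1,2,3,4$, respectively. Since $G_i(p,\cdot)$ is convex,
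$$G_i(p,\bar\xi_n)\le\bar e_n\to0 .$$

Suppose that $\bar x_{n_j}\rightharpoonup z$. Then $\bar\xi_{n_j}\rightharpoonup z$ in all four cases. In particular, $z\in K$, because $\bar z_n\in K$. Convex lower semicontinuous functions are weakly lower semicontinuous, so $G_i(p,z)\le0$ for all $i$ and $p$. By Lemma 3.2, $z\in\Omega$. □

**Theorem 3.5** *Under the hypotheses of Remark* 3.1, *the sequence $\{x_n\}$ generated by* (3.1) *converges strongly to the unique point $q\in\Omega$ such that $\langle Aq,z-q\rangle\ge0$ for all $z\in\Omega$.*

*Proof* Put $b_n=\frac{2\mu}{\tau}\langle Aq,q-x_n\rangle$. Squaring (3.9) and dropping the term $\|\alpha_n\mu Aq\|^2$, we get
$$\|x_{n+1}-q\|^2\le(1-\beta_n)\|x_n-q\|^2+\beta_nb_{n+1}.$$
Subtracting the recursion (2.3) for $\bar b_n$ gives
$$\|x_{n+1}-q\|^2-\bar b_{n+1}\le(1-\beta_n)\big(\|x_n-q\|^2-\bar b_n\big).$$
Since $\prod(1-\beta_n)=0$, it follows that
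$$\limsup_{n\to\infty}\|x_n-q\|^2\le\limsup_{n\to\infty}\bar b_n=\frac{2\mu}{\tau}\limsup_{n\to\infty}\langle Aq,q-\bar x_n\rangle .$$
The last upper limit is attained along a subsequence on which the bounded sequence $\{\bar x_n\}$ converges weakly, say to $z$. Lemma 3.4 gives $z\in\Omega$, so $\langle Aq,q-z\rangle\le0$ by (3.3). Hence $x_n\to q$. □

**Remark 3.6** Theorem 3.5 contains [5, Theorem 3.6]. That paper assumes (i), together with
$$0<\lambda_n<2/L,\qquad \liminf\lambda_n>0,\qquad \sum|\lambda_{n+1}-\lambda_n|<\infty,$$
$$r_n>0,\qquad \lim r_n>0,\qquad \sum|r_{n+1}-r_n|<\infty .$$
These imply (ii) and (iii). Our $s_n$ is the one used in [4] and in the proof of [5, Lemma 3.3]. In [5], the mappings $A$ and $B$ are introduced on $K$ but used on $H$; the set $D$ covers both readings.

**Remark 3.7** If $L>0$, the convergence of $\{\lambda_n\}$ in (ii) can be weakened to $\inf\lambda_n>0$. Indeed, $1-2s_n=\lambda_nL/2$ is then bounded away from zero. So (3.6) with $p=q$, together with (3.8), gives $s_n\|w_n-u_n\|^2=O(d_n^2)$. As $s_n^2\le s_n$,
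$$y_n-u_n=s_n(w_n-u_n)=O(d_n),$$
and $y_n-x_n$ is still negligible. Since $\frac{1-s_n}{2\lambda_n}=\frac L4+\frac{s_n}{2\lambda_n}$, inequality (3.6) also gives
$$G_3(p,y_n)\le\frac L4\big(\|w_n-p\|^2-\|u_n-p\|^2\big)+O(d_n),$$
whose right-hand side is negligible. These are the only two places where the convergence of $\{\lambda_n\}$ was used.

**Remark 3.8** The condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ cannot simply be deleted, even under the remaining hypotheses of [5]. We adapt a type of example known for Halpern's iteration (see Suzuki [17]). Take
$$H=K=\mathbb R,\quad F=0,\quad T=I,\quad B=0,\quad f(x)=\tfrac12x^2,\quad Ax=x-1,$$
with $L=k=\eta=\mu=r_n=1$ and $\lambda_n=2-2^{-n}$. Then $\Omega=\{0\}$ and $T_nx=(-1+O(2^{-n}))x$.

Let $\alpha_n=1/n$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. The iterates are bounded by (3.9), and for odd $n$,
$$x_{n+2}-1=\Big(1-\frac1{n+1}\Big)(x_n-1)+O(2^{-n}).$$
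Hence the odd iterates converge to $1\notin\Omega$.

The same operators show that $T_n$ need not be firmly nonexpansive. Inequality (3.21) of [5] treats it as if it were; the proof above does not use that inequality.
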